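\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,algorithm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TEE}{\mathrm{TEE}}
\newcommand{\WTEE}{\mathrm{WTEE}}
\newcommand{\Res}{\mathrm{Res}}

\begin{document}

\title{Burgers' Equation with Varying Coefficients Reproduces\\ the Time Evolution of Every Second-Order Parabolic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An identified partial differential equation (PDE) is commonly validated by evolving it in time and comparing the result with the data. We show that when the coefficients may vary in space, this test alone cannot tell which terms are present, however many trajectories are used.

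We prove that the three-term equation $v_t=\nu\Delta v+a(x)+b(x)vv_{x_1}$ is universal. In any dimension and for any fixed $\nu>0$, every parabolic equation $u_t=\cF(x,u,Du,D^2u)$, possibly fully nonlinear and degenerate, is a limit of such Burgers equations. One sequence of time independent coefficients serves for all domains and all initial and boundary values, and the solutions converge uniformly. Among locally solvable differential equations there are no other limits. We then determine all universal semilinear supports in the dictionary of the IDENT method, and find that Burgers' equation is the only one with three terms. Finally, we show that the time evolution error, weighted by the $C^{-\gamma}$ norm of the coefficients, certifies a semilinear equation exactly when $\gamma<1/2$.
\end{abstract}

\section{Introduction}

The terms of a differential equation carry its physical meaning. They tell whether a process involves convection, reaction or nonlinear diffusion, and PDE identification tries to read them from data. Given samples of a function $u(x,t)$ and a dictionary of features $f_1,\dots,f_N$, one looks for an equation
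\begin{equation}\label{E:dictionary}
u_t=\sum_{j=1}^N a_j(x)\,f_j(u,u_x,u_{xx})
\end{equation}
with few nonzero coefficients. The set of active features is called the support.

Sparse regression for such problems was developed in \cite{BPK,RBPK,Schaeffer}. In \cite{KLL}, Kang, Liao and Liu proposed IDENT, which evolves each candidate equation from the given initial data and keeps the one with the smallest Time Evolution Error (TEE). They treated varying coefficients with a growing number of finite elements, and supported TEE by a Fourier computation for linear equations with constant coefficients. Varying coefficients were also considered in \cite{RABK}, and later variants of TEE are reviewed in \cite{Review}. In \cite{MCHS}, Mathevon et al.\ recommended evolving the identified equation from new initial conditions as a further check. On the theoretical side, support recovery by Lasso was analyzed in \cite{KLL,HSHKM}, and identifiability from one solution in \cite{HZZ,SBBK,BHOT}. These results concern regression or exact data. They leave open the question on which validation rests: \emph{if equations with a given sparse support reproduce the time evolution to any accuracy, for every initial condition, is that support correct?}

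A related question in homogenization is to find all limits of a family of equations. In \cite{CS}, Camar-Eddine and Seppecher proved that isotropic diffusion energies are dense among Dirichlet forms in dimension at least three. This is the closest result we know, and it concerns linear equations. For nonlinear equations, particular effective terms have been derived from large oscillating reactions \cite{AP}, and from reactions that oscillate in the unknown \cite{CDN}. In \cite{KS}, Kohn and Serfaty obtained general fully nonlinear equations as limits of deterministic games. In \cite{Rubel}, Rubel found one ODE whose solutions approximate every continuous function, but those solutions are not determined by their initial values. To our knowledge, no earlier result obtains all nonlinear parabolic equations from a fixed finite set of terms, or even from the class of all semilinear heat equations.

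In this paper, we answer the question in the negative. The viscous Burgers equation with a source term, with two coefficients that depend only on $x$, approximates the solution operator of every second-order parabolic equation. The contributions are the following:
\begin{enumerate}
\item proving this universality in every dimension, and showing that the comparison principle is the only obstruction (Theorem \ref{T:main});
\item classifying the universal supports among the $64$ semilinear supports of the dictionary in \cite{KLL} (Theorem \ref{T:supports});
\item finding the sharp condition on the coefficients under which TEE certifies a semilinear equation (Theorem \ref{T:threshold});
\item showing that with cubic quasilinear features, TEE can be misled even by bounded coefficients (Proposition \ref{P:bounded}).
\end{enumerate}
The proofs use Evans' perturbed test functions \cite{Evans} and the relaxed limit method for monotone approximations \cite{BS}. The generation of Lie brackets by fast oscillations, and its iteration, come from control theory \cite{KJ,SL,AS}. There are two new ingredients. An interpolation of barriers turns a fully nonlinear equation into a semilinear one. Brackets with a phase that depends on the solution then create every nonlinearity in the gradient from terms that are linear in it.

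The paper is arranged as follows. Section \ref{sec:main} presents the universality theorem and its construction. Section \ref{sec:supports} classifies supports, and Section \ref{sec:size} studies the size of the coefficients. We conclude in Section \ref{sec:summary}. The proof of Theorem \ref{T:main} is completed in Appendix \ref{A:proofs}.

\section{Universality of Burgers' equation with varying coefficients}\label{sec:main}

After the notations in Section \ref{ssec:notation} and the set-up in Section \ref{ssec:setup}, we state the main theorem in Section \ref{ssec:theorem}. The construction is described in Section \ref{ssec:construction}, and examples follow in Section \ref{ssec:examples}.

\subsection{Notations}\label{ssec:notation}

Let $\T^d=(\R/2\pi\mathbb{Z})^d$ and let $\Omega\subseteq\T^d$ be open. The choice $\Omega=\T^d$ gives periodic boundary conditions, and any bounded domain of $\R^d$ fits in $\T^d$ after rescaling. We write $Q=\Omega\times(0,T]$, and $\Gamma=\overline Q\setminus Q$ for its parabolic boundary. A function $\phi$ is $C^{2,1}$ if $\phi$, $\phi_t$ and its spatial derivatives $D\phi$, $D^2\phi$ are continuous. Its jet $J\phi=(x,\phi,D\phi,D^2\phi)$ takes values in the space $\cJ$ of points $(x,u,p,X)$, where $p\in\R^d$ and $X$ is a symmetric matrix. The standard basis of $\R^d$ is $e_1,\dots,e_d$.

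\subsection{The set-up of the problem}\label{ssec:setup}

The data come from an equation
\begin{equation}\label{E:true}
u_t=\cF(x,u,Du,D^2u),
\end{equation}
where $\cF$ is continuous on an open set $\cO\subseteq\cJ$. We call $\cF$ \emph{parabolic} if
\[
\cF(x,u,p,X)\le\cF(x,u,p,Y)\quad\text{whenever } X\le Y \text{ and both points lie in }\cO .
\]
Degenerate equations, including first-order ones, are allowed. The dictionary of \cite{KLL} consists of the ten monomials of degree at most two in $(u,u_x,u_{xx})$. Any equation \eqref{E:dictionary} built from it with continuous coefficients is parabolic on $\cO=\{\partial\cF/\partial u_{xx}>0\}$, and on $\cO=\cJ$ if it does not involve $u_{xx}$.

A \emph{trajectory} of \eqref{E:true} is the restriction to $\overline Q$ of a $C^{2,1}$ function $u$ on $\T^d\times\R$, such that $Ju\in\cO$ and \eqref{E:true} holds on $\overline Q$. Our candidates are the Burgers equations
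\begin{equation}\label{E:burgers}
v_t=\nu\Delta v+a(x)+b(x)\,v\,v_{x_1},
\end{equation}
where $\nu>0$ is fixed. Solutions of candidates are taken in $C(\overline Q)\cap C^{2,1}(Q)$. Equation \eqref{E:burgers} is globally well posed on $\T^d$ and on smooth domains, by the bound $\sup_Q|v|\le\sup_\Gamma|v|+T\sup|a|$ and the classical theory \cite{LSU,Lieberman}.

Let $v$ be the solution of a candidate with $v=u$ on $\Gamma$. The time evolution error of the candidate is
\[
\TEE=\int_Q|v-u|\,dx\,dt ,
\]
and it is infinite if $v$ does not exist up to time $T$. This is the continuum form of the sum used in \cite{KLL}.

\subsection{The universality theorem and support identification}\label{ssec:theorem}

\begin{theorem}\label{T:main}
Let $d\ge1$, $\nu>0$, and let $\cF$ be parabolic. There are $a_n,b_n\in C^\infty(\T^d)$, depending only on $\cF$ and $\nu$, such that the equations \eqref{E:burgers} with $(a,b)=(a_n,b_n)$ have the following two properties.
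\begin{enumerate}
\item[1)] Suppose $\cF$ is locally Lipschitz in $u$. For every $Q$, every trajectory $u$ on $\overline Q$ and every $\varepsilon>0$, there are $\delta>0$ and $n_0$ such that each solution $v$ of the $n$th equation, $n\ge n_0$, satisfies
\[
\sup_\Gamma|v-u|\le\delta\quad\Longrightarrow\quad\sup_{Q}|v-u|\le\varepsilon .
\]
\item[2)] Suppose $\cO=\cJ$, $|\cF(x,u,0,0)|\le C(1+|u|)$, and viscosity sub- and supersolutions of \eqref{E:true} on $\T^d$ obey the comparison principle \cite{CIL}. Then for every continuous initial value and every $T$, the solutions of the Burgers equations converge to the viscosity solution of \eqref{E:true}, uniformly on $\T^d\times[0,T]$.
\end{enumerate}
Conversely, let $\cG$ be a continuous function of $(x,u,Du,\dots,D^ru)$, $r\ge2$, and suppose that every trigonometric polynomial is the initial value of a smooth local solution of $u_t=\cG$ on $\T^d$.
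\begin{enumerate}
\item[3)] If for any two such solutions there are equations \eqref{E:burgers} with arbitrarily small TEE on both, then $\cG$ depends only on $(x,u,Du,D^2u)$ and is parabolic.
\end{enumerate}
\end{theorem}

By a finite covering, the convergence in 1) is uniform over any set of trajectories that is compact in $C(\overline Q)$. The proof also shows that each pair $(a_n,b_n)$ may be replaced by any sufficiently close pair in the uniform norm. The coefficients can therefore be piecewise linear finite element functions, as in \cite{KLL}, and can be taken not identically zero.

Theorem \ref{T:main} says that one three-term support passes the TEE test at every positive tolerance, whatever the true parabolic equation is. If the true equation has four or more terms, it is not the sparsest equation that fits. New initial conditions do not help, since the sequence does not depend on them. The next corollary, in the spirit of \cite{BahadurSavage}, extends this conclusion from TEE to every procedure.

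\begin{corollary}\label{C:test}
Let $\cF$ be as in Theorem \ref{T:main} 1). Let finitely many trajectories, on $\T^d$ or on a smooth domain, be observed at $N_0$ points with independent Gaussian noise of variance $\sigma^2>0$. Suppose a procedure reports the support $\{1,uu_{x_1},\Delta u\}$ with probability at least $1-\alpha$ whenever the data come from \eqref{E:burgers} with $a,b\not\equiv0$ and the same values on $\Gamma$. Then it also reports this support with probability at least $1-\alpha$ when the data come from \eqref{E:true}.
\end{corollary}

\begin{proof}
If the solutions differ by at most $\varepsilon$, Pinsker's inequality bounds the total variation distance between the two laws of the data by $\sqrt{N_0}\,\varepsilon/(2\sigma)$. By Theorem \ref{T:main}, $\varepsilon$ can be arbitrarily small.
\end{proof}

\subsection{The construction}\label{ssec:construction}

Rescaling time, we assume $\nu=1$ from now on. The coefficients will be very large, so Gr\"onwall estimates for the candidates are not available. We use barriers instead. Define
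\[
\Res_\cF[\phi]=\phi_t-\cF(J\phi).
\]
An \emph{upper barrier} of $\cF$ is a function $\phi$, smooth near a specified compact set $K\subset\T^d\times\R$, with $J\phi\in\cO$ and $\Res_\cF[\phi]>0$ on $K$. A \emph{lower barrier} has $\Res_\cF[\phi]<0$ instead. Two barriers are \emph{$\delta$-close} if they have the same type and the same set $K$, and differ by less than $\delta$ on $K$. Barriers control solutions through the following standard fact and its counterpart for lower barriers.

\begin{lemma}\label{L:touch}
Let $\cG$ be parabolic on $\cJ$, let $\phi$ be $C^{2,1}$ with $\Res_\cG[\phi]>0$ on a compact set $K$, and let $v\in C(K)$. Suppose each point $(x,t)\in K$ where $v\ge\phi$ has a backward neighborhood $B(x,r)\times(t-r,t]\subset K$ on which $v$ is a $C^{2,1}$ solution of $v_t=\cG$. Then $v<\phi$ on $K$.
\end{lemma}

\begin{proof}
Otherwise take a point of $\{v\ge\phi\}$ with the least $t$. There $v=\phi$, $Dv=D\phi$, $D^2v\le D^2\phi$ and $v_t\ge\phi_t$. This gives $0=\Res_\cG[v]\ge\Res_\cG[\phi]>0$.
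\end{proof}

We identify a function $g(x,u,p)$ with the semilinear equation $v_t=\Delta v+g(x,v,Dv)$, and speak of $\Res_g$ and of barriers of $g$.

\textbf{The first step} replaces $\cF$ by a semilinear equation. A barrier is \emph{simple} if $K=B\times I$, with $B$ a closed ball of radius less than $1$ and $I$ an interval, and $\phi=P(x)+\ell(t)$, with $P$ and $\ell$ polynomials of degree at most two.

\begin{proposition}[Barrier interpolation]\label{P:interp}
Given finitely many simple barriers of a parabolic $\cF$ and $\delta>0$, there is a smooth $g(x,u,p)$ which has a $\delta$-close barrier for each of them.
\end{proposition}

The reason is that a simple barrier constrains $g$ only on the graph $p=DP(x)$. Two such graphs generically meet in one point, and parabolicity allows us to remove the conflict there.

\textbf{The second step} replaces a semilinear equation by a Burgers equation. For a class $\cA$ of continuous functions of $(x,u,p)$, let $\overline\cA$ consist of the continuous $g$ with the following property: for any finitely many barriers of $g$ and any $\delta>0$, a single member of $\cA$ has a $\delta$-close barrier for each of them. Then
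\begin{equation}\label{E:closure}
\cA\subset\overline\cA,\qquad \cA'\subset\overline\cA\ \Longrightarrow\ \overline{\cA'}\subset\overline\cA .
\end{equation}
Also, $\overline\cA$ is closed under locally uniform limits, because barriers satisfy strict inequalities on compact sets. New terms are produced by the bracket
\[
\{f,h\}_\eta=h\,\eta\cdot\nabla_pf-f\,\eta\cdot\nabla_ph .
\]

\begin{lemma}[Averaging]\label{L:average}
Let $1\le j\le d$, $R>0$ and $|\tau|\le1/R$. Let $f(x,u,p)$, $h(x,u,p)$ and $r(x,u,p,\theta)$ be smooth for $|p|<R$, with $r$ $2\pi$-periodic in $\theta$. For integers $k\to\infty$, suppose that
\[
g_k(x,u,p)=\sqrt k\,(f\cos\theta+h\sin\theta)+r(x,u,p,\theta)+o(1),\qquad\theta=k(x_j+\tau u),
\]
where $o(1)$ is locally uniform. Set
\[
\bar g=\frac1{2\pi}\int_0^{2\pi}r\,d\theta+\frac{\{f,h\}_\eta}{2|\eta|^2},\qquad\eta=e_j+\tau p .
\]
Let $\phi$ be a barrier of $\bar g$ with $|D\phi|<R$ on $K$. Then for large $k$, $g_k$ has a barrier $\phi_k$ of the same type on $K$, with $\phi_k\to\phi$ and $D\phi_k\to D\phi$ uniformly.
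\end{lemma}

Repeated use of this lemma gives the following.

\begin{proposition}[Density]\label{P:dense}
Let $\cB=\{a(x)+b(x)up_1: a,b\in C^\infty(\T^d)\}$. Then $\overline\cB$ contains every continuous function of $(x,u,p)$.
\end{proposition}

\textbf{The final step} passes from barriers to solutions. Countably many simple barriers suffice for this, which is why one sequence works for all data.

\begin{proposition}[Transfer]\label{P:transfer}
Suppose $\overline\cA$ contains every continuous function, and let $\cF$ be parabolic. There are $g_n\in\cA$ with the following property. For every $Q$, every upper barrier $w$ of $\cF$ on $\overline Q$ and every $\delta>0$, there is $n_0$ such that, if $n\ge n_0$, $T'\le T$, and $v$ solves $v_t=\Delta v+g_n$ on $\Omega\times(0,T']$ with $v\le w-\delta$ on the parabolic boundary, then $v<w$. The corresponding statement holds for lower barriers.
\end{proposition}

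The construction is summarized in Algorithm \ref{alg}. Lemma \ref{L:average}, the three propositions and Theorem \ref{T:main} are proved in Appendix \ref{A:proofs}.

\begin{algorithm}
\caption{Construction of the $n$th Burgers equation}\label{alg}
\textbf{Input}: A parabolic $\cF$, and a list of its simple barriers with rational parameters.\\
\textbf{[Step 1]} Interpolate the first $n$ barriers by a semilinear equation, with accuracy $1/(2n)$.\\
\textbf{[Step 2]} Replace its terms one at a time by faster oscillations of simpler terms, moving the barriers by less than $1/(2n)$ in total.\\
\textbf{Output}: The coefficients $a_n$ and $b_n$ of the two remaining terms, $1$ and $uu_{x_1}$.
\end{algorithm}

\subsection{First examples}\label{ssec:examples}

One bracket already changes the support. Consider
\begin{equation}\label{E:example}
v_t=\Delta v+2\sqrt k\,\sin(kx_1)+\sqrt k\,\cos(kx_1)\,v\,v_{x_1}\quad\text{on }\T^d.
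\end{equation}
Lemma \ref{L:average} with $f=up_1$, $h=2$ and $\tau=0$ gives $\bar g=u$. If $u$ is a smooth solution of $u_t=\Delta u+u$, then $u\pm\delta e^{2t}$ are barriers of $\bar g$ on $\overline Q$. Lemma \ref{L:average} turns them into barriers of \eqref{E:example}, and Lemma \ref{L:touch} traps the solution with initial value $u(\cdot,0)$ between these. Hence this solution converges uniformly to $u$. A source and a convection term have imitated a reaction term.

Theorem \ref{T:main} also changes the leading order. The first experiment of \cite{KLL} uses the inviscid equation $u_t=-uu_x$ with $u(x,0)=\sin4\pi x$ and $T=0.05$, which is before the shock forms. This trajectory is reproduced to any accuracy by equations \eqref{E:burgers} with any prescribed viscosity $\nu>0$. The same is true for trajectories of Hamilton--Jacobi--Bellman equations, of the mean curvature flow of graphs, and of $u_t=\log\det D^2u$ on $\cO=\{X>0\}$.

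\section{Universal supports in the IDENT dictionary}\label{sec:supports}

We now ask which other supports behave in this way. Let $d=1$, and let $S$ be a subset of $\{1,u,u^2,u_x,u_x^2,uu_x\}$, the six features of \cite{KLL} that do not involve $u_{xx}$. Consider the candidates
\begin{equation}\label{E:S}
v_t=c(x)v_{xx}+\sum_{f\in S}a_f(x)f(v,v_x)\quad\text{on }\T,
\end{equation}
with smooth coefficients and $c>0$. We call $S$ \emph{universal} if, for every $\cF$ as in Theorem \ref{T:main} 1), any finitely many smooth trajectories and any $\varepsilon>0$, one equation \eqref{E:S} has $\TEE<\varepsilon$ on all of them.

\begin{theorem}\label{T:supports}
$S$ is universal if and only if it contains one of the sets
\[
\{1,\ uu_x\},\qquad\{1,\ u,\ u_x^2\},\qquad\{1,\ u^2,\ u_x^2\}.
\]
In that case one can take $c\equiv1$.
\end{theorem}

Thus $22$ of the $64$ supports are universal. Counting the diffusion, Burgers' equation is the only one with three terms, and none has fewer.

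\begin{proof}
Write $\langle S\rangle$ for the sums $\sum_{f\in S}a_f(x)f(u,p)$ with smooth coefficients. Applying Lemma \ref{L:average} with $\tau=0$ to the pair $2\lambda(x)f$ and $h$, with $r\in\langle S\rangle$, gives
\begin{equation}\label{E:bracket}
\big\langle S\cup\{\{f,h\}_{e_j}\}\big\rangle\subset\overline{\langle S\rangle}\qquad\text{for }f,h\in S .
\end{equation}
This holds in any dimension and for any set $S$ of smooth features.

\emph{Sufficiency.} It is enough to show $\cB\subset\overline{\langle S\rangle}$. Indeed, Proposition \ref{P:transfer} then applies to $\cA=\langle S\rangle$, by Proposition \ref{P:dense} and \eqref{E:closure}. As in the proof of Theorem \ref{T:main} 1), the solutions stay uniformly close to the trajectories as long as they exist. They exist up to time $T$, since bounded solutions can be continued when the nonlinearity grows at most quadratically in the gradient \cite{LSU,Lieberman}.

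The first set gives $\cB$ itself. For the second, use \eqref{E:bracket} and $\{p^2,u\}_{e_1}=2up$. For the third, $\{p^2,1\}_{e_1}=2p$ lets us work with $\cA=\langle1,u^2,p,p^2\rangle$. Given $g_0\in\cA$ and a smooth $\lambda(x)$, put $s_k=k^{-1/2}\cos kx$ and
\[
\tilde g_k=g_0(x,u,p-s_k')-s_k''+\sqrt k\,\lambda u^2\cos kx\ \in\cA .
\]
Then $\Res_{\tilde g_k}[\phi+s_k]=\Res_{g_k}[\phi]$, where
\[
g_k=g_0(x,u+s_k,p)+\sqrt k\,\lambda(u+s_k)^2\cos kx=\sqrt k\,\lambda u^2\cos kx+g_0+2\lambda u\cos^2kx+o(1).
\]
Since $s_k\to0$, Lemma \ref{L:average} gives $g_0+\lambda u\in\overline\cA$. This reduces the third set to the second.

\emph{Necessity.} If $S$ contains none of the three sets, it falls in one of the following rows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Support & Property of all candidates & Equation that is not reproduced\\ \hline
$1\notin S$ & $0$ is a solution & $u_t=u_{xx}+1$\\
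$S\subset\{1,u_x,u_x^2\}$ & $v+1$ is a solution if $v$ is & $u_t=u_{xx}+u$\\
$S\subset\{1,u,u^2,u_x\}$ & maximum principle for cross ratios & $u_t=u_{xx}-u^3$\\ \hline
\end{tabular}
\end{center}
The first two rows are verified with the initial values $0$ and $1$. The third is a parabolic version of the classical fact that Riccati equations preserve cross ratios. Let $v_1<v_2<v_3<v_4$ be solutions of \eqref{E:S} with constant initial values. They stay strictly ordered, since their differences solve linear parabolic equations. Write $\Sigma[z_{ij}]=z_{13}+z_{24}-z_{12}-z_{34}$, so that
\[
\Sigma[1]=\Sigma[v_i+v_j]=\Sigma[v_i^2+v_j^2]=0,\qquad\Sigma[v_iv_j]=-(v_4-v_1)(v_3-v_2)<0 .
\]
Let $W=\Sigma[\log(v_j-v_i)]$ and $\xi_{ij}=\partial_x\log(v_j-v_i)$. The reaction terms cancel, and
\[
W_t=cW_{xx}+a_{u_x}W_x+c\,\Sigma[\xi_{ij}^2].
\]
At a given point, let $q(s)=\sum_{m=0}^3q_ms^m$ be the polynomial with $q(v_i)=\partial_xv_i$. Then
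\[
\xi_{ij}=q_3(v_i^2+v_iv_j+v_j^2)+q_2(v_i+v_j)+q_1,\qquad W_x=q_3\,\Sigma[v_iv_j].
\]
At a spatial maximum of $W$ we get $q_3=0$, hence $\Sigma[\xi_{ij}^2]=2q_2^2\,\Sigma[v_iv_j]\le0$ and $W_t\le0$. Therefore $W$ never exceeds its initial value.

For the spatially constant solutions $u_i$ of $u_t=u_{xx}-u^3$ with the same initial values, the same expression satisfies $W'=-\Sigma[u_iu_j]>0$. If TEE tended to zero on these four trajectories, a subsequence of the candidate solutions would converge almost everywhere, which is a contradiction.
\end{proof}

\section{Size of the coefficients and Weighted Time Evolution Error (WTEE)}\label{sec:size}

The coefficients in Theorem \ref{T:main} are large and oscillatory. In this section we determine how much control on them is needed before a small TEE becomes evidence for the equation. We work on $\Omega=\T^d$.

\subsection{A sharp threshold for semilinear dictionaries}

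Let $\Pi_l$, $l\ge-1$, be the Littlewood--Paley projections, and let $\|f\|_s=\sup_l2^{ls}\|\Pi_lf\|_\infty$ be the $C^s$ norm. For noninteger $s>0$ it is equivalent to the H\"older norm. For $\gamma>0$ we have $\|f\|_{-\gamma}\le C\|f\|_\infty$, and $\|\cos kx_1\|_{-\gamma}$ is comparable to $k^{-\gamma}$.

Fix smooth features $f_1,\dots,f_N$ of $(u,p)$ and a smooth function $u$ on $\overline Q$. For H\"older continuous coefficients $a_j$, consider the candidate and its equation error
\begin{equation}\label{E:semilinear}
v_t=\Delta v+\sum_ja_j(x)f_j(v,Dv),\qquad \mathbf{e}=u_t-\Delta u-\sum_ja_j(x)f_j(u,Du).
\end{equation}
For $0<\gamma<1/2$, we define the \textbf{weighted time evolution error}
\[
\WTEE=\Big(1+\sum_j\|a_j\|_{-\gamma}\Big)^2\,\TEE^{\kappa},\qquad\kappa=\frac{1/2-\gamma}{d+4-\gamma}.
\]

\begin{theorem}\label{T:threshold}
The following statements hold with constants independent of the candidate.
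\begin{enumerate}
\item[1)] If $0<\gamma<1/2$, then $\big|\int_Q \mathbf{e}\,\zeta\big|\le C\,\|\zeta\|_{C^2}\,\WTEE$ for all $\zeta\in C^2(\overline Q)$.
\item[2)] Suppose in addition that $u$ solves the equation in \eqref{E:semilinear} with coefficients $a_j^*$. Let $\mathbf f=(f_j(u,Du))_{j=1}^N$ and $G(x)=\int_0^T\mathbf f\,\mathbf f^T\,dt$. If $\varphi(x)$ is smooth and $G$ is invertible on its support, then
\[
\Big|\int(a_j-a_j^*)\varphi\,dx\Big|\le C_\varphi\,\WTEE,\qquad j=1,\dots,N .
\]
\item[3)] If $\gamma\ge1/2$, both conclusions fail for the dictionary $\{1,u,uu_{x_1}\}$. There are a trajectory and candidates with bounded $C^{-\gamma}$ norms for which $\TEE\to0$, while the left hand sides in 1) and 2) do not tend to zero.
\end{enumerate}
\end{theorem}

The condition on $G(x)$ says that the features are linearly independent along the data at $x$. By 2), a candidate with sufficiently small WTEE contains every true term that is active at such a point. Equivalently, a candidate that omits such a term must have $1+\sum_j\|a_j\|_{-\gamma}\ge c\,\TEE^{-\kappa/2}$. The exponent $1/2$ is the threshold for Young products, familiar from singular stochastic PDEs \cite{GIP}.

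\begin{proof}
We use the following standard estimates, valid for $0<\gamma<1/2$ and $0\le t\le T$; see \cite[Chapter 2]{BCD} and \cite{GIP}:
\begin{gather*}
\Big|\int fh\Big|+\|fh\|_{-\gamma}\le C\|f\|_{-\gamma}\|h\|_{1/2},\qquad\|\Pi_lf\|_\infty\le C2^{ld}\|f\|_{L^1},\\
\|\Delta\Pi_lf\|_\infty\le C4^l\|\Pi_lf\|_\infty,\qquad\|e^{t\Delta}\Pi_lf\|_\infty\le Ce^{-c4^lt}\|\Pi_lf\|_\infty .
\end{gather*}

1) We may assume that TEE is finite. By Schauder theory, $v\in C^{2,1}(\overline Q)$. Put $M=1+\sum_j\|a_j\|_{-\gamma}$, $w=v-u$ and $w_l=\Pi_lw$. Since $w(0)=0$, there is a largest $T_*\in(0,T]$ with $\|w(t)\|_{3/2}\le1$ on $[0,T_*]$. On this interval $\|f_j(v,Dv)\|_{1/2}\le C$, so
\[
\|w_t-\Delta w\|_{-\gamma}=\Big\|\sum_ja_jf_j(v,Dv)-(u_t-\Delta u)\Big\|_{-\gamma}\le CM .
\]
Duhamel's formula gives
\begin{equation}\label{E:high}
\|w_l(t)\|_\infty\le CM2^{-l(2-\gamma)},
\end{equation}
and then the equation gives $\|\partial_tw_l\|_\infty\le CM2^{l\gamma}$. Hence
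\begin{equation}\label{E:low}
\|w_l(t)\|_\infty^2\le2\int_0^t\|w_l\|_\infty\|\partial_tw_l\|_\infty\,ds\le CM2^{l(d+\gamma)}\,\TEE .
\end{equation}
Multiply \eqref{E:high} to the power $1-2\kappa$ by \eqref{E:low} to the power $\kappa$. Since $\kappa(d+\gamma)-(1-2\kappa)(2-\gamma)=-3/2$, we obtain
\[
\|w(t)\|_{3/2}\le C_1M\,\TEE^\kappa\quad\text{on }[0,T_*].
\]
If $C_1M\,\TEE^\kappa<1$, then $T_*=T$ by continuity. In this case we write
\[
\mathbf{e}=-(w_t-\Delta w)+\sum_ja_j\big(f_j(v,Dv)-f_j(u,Du)\big).
\]
After integration by parts against $\zeta$, the first term contributes at most $C\|\zeta\|_{C^2}\sup|w|$. The sum has $C^{-\gamma}$ norm at most $CM\|w(t)\|_{3/2}$. This proves the bound. If $C_1M\,\TEE^\kappa\ge1$, the bound follows directly from $\|\mathbf{e}\|_{-\gamma}\le CM$.

2) Here $\mathbf{e}=\sum_i(a_i^*-a_i)f_i(u,Du)$. Apply 1) with $\zeta=\varphi\,(G^{-1}\mathbf f)_j$.

3) Take $u=e^{-3t}\sin2x_1$, which solves $u_t=\Delta u+u$, and the candidates \eqref{E:example}. Their coefficients are bounded in $C^{-1/2}$, and $\TEE\to0$ by Section \ref{ssec:examples}. The coefficients tend to zero as distributions, so $\mathbf{e}\to u\neq0$ as a distribution. Moreover, $G$ is invertible where $\sin4x_1\ne0$, and the coefficient of $u$ is $0$ in every candidate while its true value is $1$.
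\end{proof}

\subsection{Bounded coefficients and quasilinear features}

The restriction to semilinear features in Theorem \ref{T:threshold} is needed. With $uu_{xx}$ and $u^2u_{xx}$ in the dictionary, bounded coefficients reproduce any polynomial reaction-diffusion equation, such as Fisher's equation.

Let $U_m$ be the Chebyshev polynomials of the second kind. They are orthonormal for the density $\frac2\pi\sqrt{1-s^2}$ on $[-1,1]$. Let $\omega$ be the even $2\pi$-periodic function defined for $0\le y\le\pi$ by $2\int_{-1}^{\omega(y)}\sqrt{1-s^2}\,ds=y$. It is H\"older continuous, and its values are distributed with this density.

\begin{proposition}\label{P:bounded}
Let $u$ be a smooth solution of $u_t=u_{xx}+\sum_{m=0}^{m_0}c_mu^m$ on $\T\times[0,T]$, and let $\rho>0$ satisfy $\rho|u|\le1/2$. As $k\to\infty$, the solution of
\[
v_t=\big(1-2\rho\,\omega(kx)\,v+\rho^2v^2\big)v_{xx}+\sum_{m=0}^{m_0}c_m\rho^{-m}U_m(\omega(kx)),\qquad v(\cdot,0)=u(\cdot,0),
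\]
converges uniformly to $u$.
\end{proposition}

\begin{proof}
Write the equation as $v_t=A(kx,v)v_{xx}+a(kx)$, and note that $A\ge(1-\rho|v|)^2$. For $\rho|v|<1$, the generating function of the $U_m$ gives $1/A(y,v)=\sum_{m\ge0}U_m(\omega(y))(\rho v)^m$. By orthonormality, the means in $y$ of $1/A$ and $a/A$ are $1$ and $g(v)=\sum_mc_mv^m$.

For large $\Lambda$ and small $\delta$, the functions $\phi=u\pm\delta e^{\Lambda t}$ are barriers of $g$ with $\rho|\phi|\le3/4$. Let $\chi(x,t,y)$ be the periodic solution with zero mean of
\[
\chi_{yy}=\frac{\phi_t-a(y)}{A(y,\phi)}-\big(\phi_t-g(\phi)\big).
\]
The residual of $\phi+k^{-2}\chi(x,t,kx)$ in the $k$th equation is $A(kx,\phi)\,\Res_g[\phi]+O(1/k)$. For large $k$, Lemma \ref{L:touch} traps $v$ between these two functions. The equation is then uniformly parabolic along $v$, so $v$ exists up to time $T$ by the Krylov--Safonov and Schauder estimates \cite{Lieberman}. Finally, let $\delta\to0$.
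\end{proof}

\section{Concluding remarks}\label{sec:summary}

We showed that Burgers' equation with two varying coefficients reproduces the time evolution of every second-order parabolic equation, and we found all semilinear supports of the IDENT dictionary with this property. With varying coefficients, sparsity and accurate prediction therefore do not determine the terms of a PDE. Any guarantee must also restrict the coefficients. For semilinear dictionaries with known diffusion, a bound in $C^{-\gamma}$ suffices exactly when $\gamma<1/2$, and WTEE turns this into an a posteriori estimate.

These results concern what validation can establish. We do not claim that the least-squares step of IDENT returns the coefficients constructed here, and our proof gives no bound on the number of finite elements needed for a given accuracy. Such a bound remains open, as does the classification of the supports that contain $uu_{xx}$, $u_xu_{xx}$ or $u_{xx}^2$.

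\begin{appendices}

\section{Barrier interpolation, averaging and universality}\label{A:proofs}

We first prove the four statements of Section \ref{ssec:construction}, and then deduce Theorem \ref{T:main}.

\begin{proof}[Proof of Proposition \ref{P:interp}]
Let $\phi_i=P_i+\ell_i$ on $B_i\times I_i$ be the upper barriers, and $\phi_j=P_j+\ell_j$ on $B_j\times I_j$ the lower ones, with disjoint index sets. For a fixed $i$, we lift $B_i$ to $\R^d$ and consider only those $j$ for which $B_j$ meets $B_i$. Since the radii are less than $1$, exactly one lift of $B_j$ meets the lift of $B_i$. Thus $W_{ij}=P_i-P_j$ is a polynomial on $\R^d$.

\emph{General position.} Small changes of the polynomials preserve the barrier inequalities. After such a change, all the Hessians $X_{ij}=D^2W_{ij}$ are invertible, so $W_{ij}$ has exactly one critical point $x_{ij}$. Adding small generic linear functions to the $P_j$, we also arrange that $x_{ij}\ne x_{ij'}$ for $j\ne j'$.

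\emph{Contacts.} Call $(t,s)\in I_i\times I_j$ a contact of the pair $(i,j)$ if $x_{ij}\in B_i\cap B_j$ and $\phi_i(x_{ij},t)=\phi_j(x_{ij},s)$. For a pair that has contacts, let $m_{ij}$ be the minimum of $\ell_i'(t)-\ell_j'(s)$ over this compact set. We claim that there is a symmetric positive definite matrix $A$ with
\begin{equation}\label{E:trace}
\operatorname{tr}(AX_{ij}A)<m_{ij}.
\end{equation}
If $X_{ij}$ has a negative eigenvalue, let $A$ stretch a corresponding eigenvector by a large factor and fix its orthogonal complement. Otherwise $X_{ij}>0$. At a contact, the two barriers have the same value and gradient, so parabolicity gives
\[
\ell_i'(t)>\cF\big(J\phi_i(x_{ij},t)\big)\ge\cF\big(J\phi_j(x_{ij},s)\big)>\ell_j'(s).
\]
Then $m_{ij}>0$, and a small multiple of the identity satisfies \eqref{E:trace}.

\emph{Modification of the upper barriers.} For each pair with contacts, let $\Psi$ be the time-one flow of a smooth vector field that is compactly supported in the open unit ball and equals $(\log A)y$ near $y=0$. It is a diffeomorphism with $\Psi(0)=0$ and $D\Psi(0)=A$. In the ball $B(x_{ij},\rho)$, replace $P_i$ by
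\[
\tilde P_i(x)=P_j(x)+W_{ij}\Big(x_{ij}+\rho\,\Psi\Big(\frac{x-x_{ij}}\rho\Big)\Big).
\]
For fixed $i$ and small $\rho$ these balls are disjoint, and we keep $\tilde P_i=P_i$ outside them. The function $\tilde P_i$ is smooth. Since $DW_{ij}=O(\rho)$ in $B(x_{ij},\rho)$, we have $\|\tilde P_i-P_i\|_{C^1}=O(\rho)$.

In $B(x_{ij},\rho)$, the only critical point of $\tilde P_i-P_j$ is $x_{ij}$. The value there is unchanged, and the Hessian is $AX_{ij}A$. For $j'\ne j$ we have $DW_{ij'}(x_{ij})\ne0$, so $\tilde P_i-P_{j'}$ has no critical point in this ball when $\rho$ is small. Let $\tilde\phi_i=\tilde P_i+\ell_i$. If $\tilde\phi_i(x,t)=\phi_j(x,s)$ and $D\tilde\phi_i(x,t)=D\phi_j(x,s)$, it follows that $x=x_{ij}$ and that $(t,s)$ is a contact. In that case \eqref{E:trace} gives
\begin{equation}\label{E:separate}
(\partial_t-\Delta)\tilde\phi_i(x,t)>(\partial_t-\Delta)\phi_j(x,s).
\end{equation}

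\emph{Interpolation.} Let $Z^+$ be the compact set of all points $\big(x,\tilde\phi_i,D\tilde\phi_i;(\partial_t-\Delta)\tilde\phi_i\big)$, and define $Z^-$ in the same way from the $\phi_j$. Regard the last coordinate as a height above $z=(x,u,p)$. By \eqref{E:separate}, for each $z$ there is a number $c_z$ strictly below all heights of $Z^+$ over $z$ and strictly above all heights of $Z^-$ over $z$. By compactness, $c_z$ has the same property over a neighborhood of $z$. A partition of unity combines these constants into a smooth function $g$ whose graph lies strictly below $Z^+$ and strictly above $Z^-$. Then the $\tilde\phi_i$ and $\phi_j$ are barriers of $g$. All the changes we made can be taken smaller than $\delta$ in total.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:average}]
Let $m=f\cos\theta+h\sin\theta$. We evaluate $m$, $r$, $\eta$ and their derivatives at $(x,\phi,D\phi)$, and use a prime for $\partial_\theta$. Note that $\eta\ne0$ near $K$. Put
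\[
\chi_1=\frac m{|\eta|^2},\qquad q=r+\chi_1'\,\eta\cdot\nabla_pm+\tau\chi_1m' .
\]
The mean of $mm'$ in $\theta$ is zero, and the mean of $m'\,\eta\cdot\nabla_pm$ is $\frac12\{f,h\}_\eta$. Hence $q$ has mean $\bar g$, and there is a smooth function $\chi_2(x,t,\theta)$, periodic in $\theta$, with $|\eta|^2\chi_2''=\bar g-q$. Define
\[
\phi_k=\phi+k^{-3/2}\chi_1(x,t,\vartheta)+k^{-2}\chi_2(x,t,\vartheta),\qquad\vartheta=k(x_j+\tau\phi).
\]
Since $D\vartheta=k\eta$ and $|\eta|^2\chi_1''=-m$, we have, uniformly on $K$,
\begin{align*}
\partial_t\phi_k&=\phi_t+O(k^{-1/2}),\\
D\phi_k&=D\phi+k^{-1/2}\chi_1'\eta+O(k^{-1}),\\
\Delta\phi_k&=\Delta\phi-\sqrt k\,m+\bar g-q+O(k^{-1/2}),\\
k(x_j+\tau\phi_k)&=\vartheta+k^{-1/2}\tau\chi_1+O(k^{-1}).
\end{align*}
Taylor expansion in $(u,p,\theta)$ gives $g_k(x,\phi_k,D\phi_k)=\sqrt k\,m+q+o(1)$. Therefore $\Res_{g_k}[\phi_k]=\Res_{\bar g}[\phi]+o(1)$ on $K$, which proves the lemma.
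\end{proof}

\begin{proof}[Proof of Proposition \ref{P:dense}]
We enlarge the class in four stages, using \eqref{E:closure} after each one. For a set $S$ of functions of $p$, let $[S]$ denote the finite sums $\sum_i\lambda_i(x,u)f_i(p)$ with $\lambda_i$ smooth and $f_i\in S$.

\emph{Stage 1: reaction terms.} Since $\{up_1,u^m\}_{e_1}=u^{m+1}$, the inclusion \eqref{E:bracket} and induction give $\langle up_1,1,u,\dots,u^m\rangle\subset\overline\cB$ for all $m$. By the Stone--Weierstrass theorem, $\overline\cB$ contains $\alpha(x,u)+b(x)up_1$ for all smooth $\alpha$ and $b$.

\emph{Stage 2: $[1,p_1]\subset\overline\cB$.} Let $g=\alpha(x,u)+\beta(x,u)p_1$. Taking locally uniform limits, we may assume that $\beta$ has compact support. Set
\[
\psi(x,u)=u+k^{-1/2}\beta(x,u)\cos kx_1,\qquad b(x)=2\sqrt k\cos kx_1 .
\]
For large $k$, $\psi(x,\cdot)$ is an increasing diffeomorphism of $\R$. We can thus define a smooth $\tilde\alpha$ by
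\[
\tilde\alpha(x,\psi(x,u))=\psi_u\,\alpha-\Delta_x\psi-b\,\psi\,\psi_{x_1}.
\]
By Stage 1, $\tilde g_k=\tilde\alpha+b\,up_1\in\overline\cB$. The chain rule gives $\Res_{\tilde g_k}[\psi(x,\phi)]=\psi_u\,\Res_{g_k}[\phi]$, where, with $\theta=kx_1$,
\begin{align*}
g_k&=\alpha+b\,\psi\,p_1+\frac{2D_x\psi_u\cdot p+\psi_{uu}|p|^2}{\psi_u}\\
&=\sqrt k\,\big(2up_1\cos\theta-2\beta_up_1\sin\theta\big)+\alpha+2\beta p_1\cos^2\theta+2\beta_u^2p_1\sin\theta\cos\theta+o(1).
\end{align*}
The bracket of $up_1$ and $\beta_up_1$ is zero, so Lemma \ref{L:average} applies with $\bar g=g$. A barrier $\phi$ of $g$ gives barriers $\phi_k$ of $g_k$, and hence barriers $\psi(x,\phi_k)$ of $\tilde g_k$ that converge uniformly to $\phi$. Thus $g\in\overline\cB$.

\emph{Stage 3: one polynomial of each degree.} Write $p=(p_1,p')$ and $H_m(p)=\operatorname{Re}(p_1+\mathbf i|p'|)^m$, where $\mathbf i=\sqrt{-1}$. This is a nonzero homogeneous polynomial of degree $m$. We show that $[H_0,H_1,H_2,\dots]\subset\overline{[1,p_1]}$.

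Fix finitely many barriers of a function $g$ in the first class, and let $R$ exceed their gradients. For $|\tau|\le1/R$ and $|p|<R$,
\[
E_\tau(p):=\frac{1+\tau p_1}{|e_1+\tau p|^2}=\operatorname{Re}\frac1{1+\tau(p_1+\mathbf i|p'|)}=\sum_{m\ge0}(-\tau)^mH_m(p).
\]
Difference quotients at $\tau=0$ show that each $H_m$ is a locally uniform limit, on $|p|<R$, of linear combinations of the $E_\tau$. So the given barriers are also barriers of a function
\[
g_0+\sum_{l=1}^L\lambda_l(x,u)E_{\tau_l}(p),\qquad g_0\in[1,p_1],\quad|\tau_l|\le1/R,
\]
with smooth $\lambda_l$. Apply Lemma \ref{L:average} with $j=1$, $\tau=\tau_L$, $f=2\lambda_Lp_1$ and $h=1$, and with $r$ equal to this function without its last term. Since $\{f,h\}_\eta/(2|\eta|^2)=\lambda_LE_{\tau_L}$, the last term is replaced by
\[
\sqrt k\,\big(2\lambda_Lp_1\cos k(x_1+\tau_Lu)+\sin k(x_1+\tau_Lu)\big)\in[1,p_1],
\]
which we absorb in $g_0$. For large $k$, the barriers move as little as we like and their gradients stay below $R$. After $L$ such replacements, we reach a member of $[1,p_1]$.

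\emph{Stage 4: all polynomials.} If $d=1$, then $H_m=p^m$. Let $d\ge2$. The bracket is linear over functions of $(x,u)$, so \eqref{E:bracket} also holds with $[\,\cdot\,]$ in place of $\langle\,\cdot\,\rangle$. We may therefore adjoin brackets $\{f,h\}_{e_j}$ any finite number of times. First, $\{H_2,1\}_{e_j}=-2p_j$ for $j\ge2$. Next, $\{f,p_i\}_{e_j}=p_i\,\partial f/\partial p_j$ for $i\ne j$. Starting from $H_m$, apply operators $p_1\partial/\partial p_j$, $j\ge2$, as long as one of them gives a nonzero result. Each application lowers the degree in $p'$, so we end with a nonzero multiple of $p_1^m$. The operators $p_j\partial/\partial p_1$ then produce every monomial of degree $m$.

Hence $\overline\cB$ contains all polynomials in $p$ with coefficients smooth in $(x,u)$. These are dense among continuous functions for locally uniform convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:transfer}]
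Call a simple barrier rational if the center and radius of $B$, the endpoints of $I$ and the coefficients of $P$ and $\ell$ are rational, in some lift to $\R^d$. List the rational simple barriers of $\cF$. By Proposition \ref{P:interp} and the assumption on $\cA$, there is $g_n\in\cA$ which has a $1/n$-close barrier for each of the first $n$. We verify the statement for upper barriers. The other case is symmetric.

Let $z_0=(x_0,t_0)\in\overline Q$, $y=x-x_0$ and $s=t-t_0$. On $K=\{|y|\le r,\ |s|\le r^2\}$, put
\[
\phi=w(z_0)+Dw(z_0)\cdot y+\tfrac12D^2w(z_0)y\cdot y+w_t(z_0)s+\mu\Big(|y|^2+\frac{s^2}{r^2}-\frac{r^2}2\Big).
\]
On $K$, the pair $(J\phi,\phi_t)$ differs from $(Jw,w_t)(z_0)$ by $O(\mu+r)$, and $\phi-w$ equals the last term up to $O(r^3)$. Choosing first $\mu>0$ and then $r$ small, we obtain a simple upper barrier of $\cF$ with
\begin{equation}\label{E:local}
\phi(z_0)<w(z_0),\qquad\phi>w\ \text{ on }\partial K,\qquad\phi>w-\delta\ \text{ on }K .
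\end{equation}
These conditions are open, so we may take the barrier to be rational.

The first inequality in \eqref{E:local} holds with a positive margin on a neighborhood of $z_0$, and finitely many such neighborhoods cover $\overline Q$. Therefore, for all large $n$, $g_n$ has upper barriers $\tilde\phi_i$ on sets $K_i$ which satisfy the last two inequalities in \eqref{E:local}, and each point of $\overline Q$ lies in some $K_i$ with $\tilde\phi_i<w$ at that point.

Suppose that $v$ reaches $w$ for the first time at $(x^*,t^*)$. Choose $i$ with $\tilde\phi_i<w$ there, and let $K^*=K_i\cap\overline Q\cap\{t\le t^*\}$. On $K^*\cap\partial K_i$ we have $v\le w<\tilde\phi_i$. On $K^*\cap\Gamma$ we have $v\le w-\delta<\tilde\phi_i$. Every other point of $K^*$ has a backward neighborhood in $K^*\cap Q$. By Lemma \ref{L:touch}, $v<\tilde\phi_i$ on $K^*$. This contradicts $v=w>\tilde\phi_i$ at $(x^*,t^*)$.
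\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
By Proposition \ref{P:dense}, Proposition \ref{P:transfer} applies to $\cA=\cB$ and gives $(a_n,b_n)$. Each pair is required only to satisfy finitely many strict barrier inequalities, so it may be replaced by any sufficiently close pair.

1) The set $Ju(\overline Q)$ is a compact subset of $\cO$. Let $\Lambda-1$ be a Lipschitz constant of $\cF$ in $u$ near this set. For small $\delta$,
\[
\Res_\cF\big[u+3\delta e^{\Lambda t}\big]\ge3\delta e^{\Lambda t}>0\quad\text{on }\overline Q .
\]
Mollification gives an upper barrier $w$ on $\overline Q$ with $u+2\delta\le w\le u+4\delta e^{\Lambda T}$. If $v\le u+\delta$ on $\Gamma$ and $n$ is large, Proposition \ref{P:transfer} gives $v<u+4\delta e^{\Lambda T}$. The lower bound is obtained in the same way. It remains to choose $\delta$ with $4\delta e^{\Lambda T}\le\varepsilon$.

2) Let $v_n$ be the solutions with initial value $u_0$. For $A>\max(1,\sup|u_0|)$ and $\Lambda>2C$, the functions $\pm Ae^{\Lambda t}$ are barriers of $\cF$. By Proposition \ref{P:transfer}, the relaxed limits
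\[
\overline v(z)=\limsup_{n\to\infty,\ z'\to z}v_n(z'),\qquad\underline v(z)=\liminf_{n\to\infty,\ z'\to z}v_n(z')
\]
are locally bounded on $\T^d\times[0,\infty)$. For any smooth $w_0>u_0$, the function $w_0+(1+\sup\cF(Jw_0))\,t$ is an upper barrier for a short time. Hence $\overline v(\cdot,0)\le u_0$, and similarly $\underline v(\cdot,0)\ge u_0$.

Let $w$ be smooth, and let $\overline v-w$ have a strict local maximum equal to $0$ at a point $z_0$ with positive time. Suppose $\Res_\cF[w](z_0)>0$. Choose a small closed cylinder centered at $z_0$ and then a small $c>0$, so that $w-c$ is an upper barrier on the cylinder and $\overline v<w-2c$ on its boundary. For large $n$, $v_n\le w-2c$ on this boundary. Proposition \ref{P:transfer}, after a shift in time, gives $v_n<w-c$ inside, which contradicts $\overline v(z_0)=w(z_0)$. So $\overline v$ is a viscosity subsolution, and similarly $\underline v$ is a supersolution. The comparison principle gives $\overline v=\underline v$, which implies locally uniform convergence to the viscosity solution.

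3) We follow the classical argument for monotone semigroups in \cite{AGLM}. Equation \eqref{E:burgers} preserves the order of solutions, and order passes to $L^1$ limits. Let $\phi\le\psi$ be trigonometric polynomials with $\phi(x_0)=\psi(x_0)$. The corresponding solutions of $u_t=\cG$ are then ordered, and differentiating at $t=0$ gives $\cG[\phi](x_0)\le\cG[\psi](x_0)$.

Take two jets of order $r$ at $x_0$ with the same value and gradient, and with Hessians $X<Y$. Realize them by trigonometric polynomials $\phi$ and $\psi$. Then $\phi\le\psi$ near $x_0$. Adding to $\psi$ a large multiple of $\big(\sum_i(1-\cos(x_i-x_{0,i}))\big)^r$ makes this true everywhere, and does not change its jet. So $\cG$ at the first jet is at most $\cG$ at the second. By continuity, this holds whenever $X\le Y$. The case $X=Y$ shows that $\cG$ does not depend on the higher derivatives, and the general case shows that it is parabolic.
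\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and A. V. Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.}, 7, 2005.

\bibitem{AP} G. Allaire and A. Piatnitski. Homogenization of nonlinear reaction-diffusion equation with a large reaction term. \emph{Ann. Univ. Ferrara}, 56, 2010.

\bibitem{AGLM} L. Alvarez, F. Guichard, P.-L. Lions, and J.-M. Morel. Axioms and fundamental equations of image processing. \emph{Arch. Rational Mech. Anal.}, 123, 1993.

\bibitem{BahadurSavage} R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27, 1956.

\bibitem{BCD} H. Bahouri, J.-Y. Chemin, and R. Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

\bibitem{BS} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4, 1991.

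\bibitem{BHOT} N. Boull\'e, D. Halikias, S. E. Otto, and A. Townsend. A zero-one law for one-shot system identification. arXiv:2607.15832, 2026.

\bibitem{BPK} S. L. Brunton, J. L. Proctor, and J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \emph{Proc. Natl. Acad. Sci. USA}, 113, 2016.

\bibitem{CS} M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. \emph{Math. Models Methods Appl. Sci.}, 12, 2002.

\bibitem{CDN} A. Cesaroni, N. Dirr, and M. Novaga. Homogenization of a semilinear heat equation. arXiv:1607.02340, 2016.

\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27, 1992.

\bibitem{Evans} L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 111, 1989.

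\bibitem{GIP} M. Gubinelli, P. Imkeller, and N. Perkowski. Paracontrolled distributions and singular PDEs. \emph{Forum Math. Pi}, 3, 2015.

\bibitem{Review} R. Y. He, H. Liu, W. Liao, and S. H. Kang. IDENT review: Recent advances in identification of differential equations from noisy data. arXiv:2506.07604, 2025.

\bibitem{HSHKM} Y. He, N. Suh, X. Huo, S. H. Kang, and Y. Mei. Asymptotic theory of $\ell_1$-regularized PDE identification from a single noisy trajectory. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10, 2022.

\bibitem{HZZ} Y. He, H. Zhao, and Y. Zhong. How much can one learn a partial differential equation from its solution? \emph{Found. Comput. Math.}, 24, 2024.

\bibitem{KLL} S. H. Kang, W. Liao, and Y. Liu. IDENT: Identifying differential equations with numerical time evolution. \emph{J. Sci. Comput.}, 87, 2021. arXiv:1904.03538.

\bibitem{KS} R. V. Kohn and S. Serfaty. A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations. \emph{Comm. Pure Appl. Math.}, 63, 2010.

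\bibitem{KJ} J. Kurzweil and J. Jarn\'ik. Limit processes in ordinary differential equations. \emph{Z. Angew. Math. Phys.}, 38, 1987.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc., 1968.

\bibitem{Lieberman} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{MCHS} B. Mathevon, F. Cherfaoui, A. Habrard, and M. Sebban. On the post-hoc evaluation of PDE discovery: A multifaceted challenge of scientific advancement. arXiv:2607.23753, 2026.

\bibitem{Rubel} L. A. Rubel. A universal differential equation. \emph{Bull. Amer. Math. Soc.}, 4, 1981.

\bibitem{RABK} S. Rudy, A. Alla, S. L. Brunton, and J. N. Kutz. Data-driven identification of parametric partial differential equations. \emph{SIAM J. Appl. Dyn. Syst.}, 18, 2019.

\bibitem{RBPK} S. H. Rudy, S. L. Brunton, J. L. Proctor, and J. N. Kutz. Data-driven discovery of partial differential equations. \emph{Sci. Adv.}, 3, 2017.

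\bibitem{Schaeffer} H. Schaeffer. Learning partial differential equations via data discovery and sparse optimization. \emph{Proc. R. Soc. A}, 473, 2017.

\bibitem{SBBK} P. Scholl, A. Bacho, H. Boche, and G. Kutyniok. Symbolic recovery of differential equations: The identifiability problem. arXiv:2210.08342.

\bibitem{SL} H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991.

\end{thebibliography}

\end{document}
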